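# A Short Proof of the Convergence Rates of Hermite Series Estimates of a Density and Its Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hermite series estimate of the $p$th derivative of a density $f$ is considered, with $n$ independent observations and a number of terms of order $n^{2/(2r+1)}$. Suppose that $f^{(p)}$ and $(x-d/dx)^r f$ are square integrable, where $r>p$. We give an elementary proof of the theorem of Greblicki and Pawlak that the integrated square error is $O(n^{-\alpha})$ in the mean and $O(n^{-\alpha}\log n)$ almost completely, with $\alpha=2(r-p)/(2r+1)$. One inequality for the derivative of a Hermite series controls both the bias and the variance. No asymptotics or generating formula for the Hermite functions is used, and the original moment assumptions are not needed. The same argument gives the uniform rates on the whole line.

*AMS subject classification:* 62G07, 62G20, 42C10.
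*Key words and phrases:* Hermite functions, density derivative, rate of convergence.

## I. Introduction

Greblicki and Pawlak [5] found the rates at which a Hermite series estimate of a density derivative converges in the mean, almost completely, and uniformly on finite intervals. Their proofs bound each Hermite function separately by means of asymptotic estimates from Szegö [9]. They also use a coefficient bound of Walter [10] and the Fuk–Nagaev inequality. In this note we prove the five theorems of [5] directly and under weaker assumptions, keeping their numbering. The main results are Theorems 2 and 4.

Write $D=d/dx$ and $\langle g,h\rangle=\int gh$, and let
$$h_k(x)=(2^kk!\sqrt\pi)^{-1/2}H_k(x)e^{-x^2/2},\qquad H_k(x)=(-1)^ke^{x^2}D^ke^{-x^2}.$$
We need only two textbook facts about these functions [9, Chapter V]. They form an orthonormal basis of $L_2(\mathbb R)$, and, with $h_{-1}=0$,
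$$(x+D)h_k=\sqrt{2k}\,h_{k-1},\qquad (x-D)h_k=\sqrt{2k+2}\,h_{k+1}.\tag{1}$$
Relations (1) restate $H_k'=2kH_{k-1}$ and $H_{k+1}=2xH_k-H_k'$.

Let $X_1,\dots,X_n$ be independent with density $f$. Derivatives of $f$ are understood as tempered distributions, so they may be moved onto the rapidly decreasing functions $h_k$ by integration by parts. This covers ordinary derivatives that exist everywhere and are locally integrable. Fix an integer $p\ge0$ with $f^{(p)}\in L_2$. For an integer $N=N(n)\ge1$, the estimate of [5] is
$$\hat f_p=\sum_{k=0}^N\hat a_kh_k,\qquad \hat a_k=\frac{(-1)^p}{n}\sum_{i=1}^nh_k^{(p)}(X_i).$$
The mean of $\hat a_k$ is $a_k=\langle f^{(p)},h_k\rangle$. The letter $C$ denotes constants that depend only on the indices $p,r,s$ and may change from place to place.

The closest later work is that of Comte, Duval and Sacko [1], who prove minimax rates for the mean integrated square error. The bound $\sum_{k\le N}h_k^{(p)}(x)^2\le CN^{p+1/2}$, which governs the variance, is also known for small $p$. Comte and Lacour [2] give it for $p=0$, and Comte and Marie [3] pass to $p=1$ by a recurrence. Mhaskar [7, (27) and (33)] derives both cases from Mehler's formula, and points to an earlier, longer derivation from the Markov–Bernstein inequality.

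Our simplification is to obtain this bound, for all $p$ at once, from the inequality already needed for the bias. We do so by applying Agmon's inequality to a projection kernel, a device due to Eden and Foias [4] in another setting. The tail bound in Section III is a case of an inequality of Pinelis [8]. All these ingredients are proved below.

## II. Mean Integrated Square Error

By Parseval's identity,
$$\int(\hat f_p-f^{(p)})^2=V+B,\qquad V=\sum_{k\le N}(\hat a_k-a_k)^2,\qquad B=\sum_{k>N}a_k^2.\tag{2}$$
For a tempered distribution $g$ and an integer $s\ge0$, put
$$g_k=\langle g,h_k\rangle,\qquad \|g\|_s^2=\sum_{k\ge0}(k+1)^sg_k^2\in[0,\infty].$$
If $g\in L_2$, then $\|g\|_0$ is its $L_2$ norm. The inequality on which the proofs rest is
$$\|g'\|_s\le C\|g\|_{s+1}\tag{3}$$
(compare [1, Lemma 2.2]). To prove it, subtract the two relations (1) and integrate by parts:
$$\langle g',h_k\rangle^2=\tfrac12\big(\sqrt{k+1}\,g_{k+1}-\sqrt k\,g_{k-1}\big)^2\le(k+1)g_{k+1}^2+kg_{k-1}^2.$$
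Multiply by $(k+1)^s$ and sum over $k$. The coefficient of $g_j^2$ on the right is $j^{s+1}+(j+1)(j+2)^s\le(1+2^s)(j+1)^{s+1}$, and (3) follows.

For a finite linear combination $u$ of Hermite functions, the Cauchy–Schwarz inequality and (3) give Agmon's inequality in the form
$$u(x)^2=2\int_{-\infty}^xuu'\le C\|u\|_0\|u\|_1.\tag{4}$$

**Theorem 1.** *Let $f^{(p)}\in L_2$. If $N\to\infty$ and $N^{p+1/2}/n\to0$, then $E\int(\hat f_p-f^{(p)})^2\to0$.*

*Proof.* Fix $x$ and set
$$S=\sum_{k\le N}h_k^{(p)}(x)^2,\qquad g(y)=\sum_{k\le N}h_k^{(p)}(x)h_k(y).$$
Then $g^{(p)}(x)=S$ and $\|g\|_s^2\le(N+1)^sS$. Apply (4) to $u=g^{(p)}$, and then (3) $p$ times to each factor:
$$S^2\le C\|g\|_p\|g\|_{p+1}\le CN^{p+1/2}S.$$
Hence there is a constant $C_p>0$ such that, for every $x$,
$$\sum_{k\le N}h_k^{(p)}(x)^2\le M:=C_pN^{p+1/2}.\tag{5}$$
By independence,
$$EV=\frac1n\sum_{k\le N}\operatorname{var}h_k^{(p)}(X_1)\le\frac Mn.\tag{6}$$
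Since $B\to0$ as $N\to\infty$, the theorem follows from (2). ∎

Inequalities (5) and (6) hold for all $n,N\ge1$. To obtain a rate, take an integer $r>p$ and write
$$t_r=(x-D)^rf,\qquad \alpha=\frac{2(r-p)}{2r+1}.$$

**Theorem 2.** *Let $r>p$ and $f^{(p)},t_r\in L_2$. If*
$$N\asymp n^{2/(2r+1)},\tag{7}$$
*that is, if the ratio of the two sides stays between positive constants, then*
$$E\int(\hat f_p-f^{(p)})^2=O(n^{-\alpha}).$$

*Proof.* As in Walter [10], integration by parts and (1) give
$$\langle t_r,h_{k+r}\rangle=\langle f,(x+D)^rh_{k+r}\rangle=\sqrt{2^r(k+1)\cdots(k+r)}\;\langle f,h_k\rangle.$$
Squaring and summing, we get $\|f\|_r\le\|t_r\|_0$. By $p$ applications of (3),
$$\|f^{(p)}\|_{r-p}\le C\|t_r\|_0,\qquad\text{and so}\qquad B\le CN^{p-r}\|t_r\|_0^2.\tag{8}$$
Under (7), both $M/n$ and $N^{p-r}$ are of order $n^{-\alpha}$. Now use (2), (6) and (8). ∎

Theorem 1 of [5] requires $N^{p+5/6}/n\to0$, and Theorem 2 there also assumes $E|X_1|^{2/3}<\infty$. Both restrictions arise from the peaks of the individual functions $h_k$ near $\pm\sqrt{2k+1}$. They disappear because (5) bounds the whole sum.

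## III. Integrated Square Error

Random variables $U_n$ tend to zero almost completely (a.c.) if $\sum_nP\{|U_n|>\varepsilon\}<\infty$ for every $\varepsilon>0$. Following [5], we write $U_n=O(c_n)$ a.c. if $\delta_nU_n/c_n\to0$ a.c. for every numerical sequence $\delta_n\to0$. For this it is enough that $\sum_nP\{|U_n|>Kc_n\}<\infty$ for some constant $K$.

**Theorem 3.** *Let $f^{(p)}\in L_2$. If $N\to\infty$ and $\sum_n\exp(-\varepsilon n/N^{p+1/2})<\infty$ for every $\varepsilon>0$, then $\int(\hat f_p-f^{(p)})^2\to0$ a.c.*

*Remark.* The series converges if $N^{p+1/2}\log n/n\to0$. The corresponding condition (14) of [5] has $5/6$ in place of $1/2$. The fraction in its exponent is printed upside down, as Remark 1 of that paper shows.

**Theorem 4.** *Under the assumptions of Theorem 2, including (7),*
$$\int(\hat f_p-f^{(p)})^2=O(n^{-\alpha}\log n)\quad\text{a.c.}$$

*Proof of Theorems 3 and 4.* Both follow from
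$$P\{V>v\}\le2\exp\Big(-\frac{nv}{8M}\Big),\qquad v>0.\tag{9}$$
For Theorem 3, keep $v$ fixed and recall that $B\to0$. For Theorem 4, take $v=16M\log n/n$, which is $O(n^{-\alpha}\log n)$. The right side of (9) is then $2n^{-2}$, while $B=O(n^{-\alpha})$ by (8).

To prove (9), let $Y_i\in\mathbb R^{N+1}$ have coordinates $(-1)^ph_k^{(p)}(X_i)-a_k$, and let $T=Y_1+\dots+Y_n$. Then $V=|T|^2/n^2$. The $Y_i$ are independent with mean zero, and $|Y_i|\le b:=2\sqrt M$ by (5).

We use the hyperbolic cosine, as in Pinelis [8], with the chord argument of Hoeffding [6]. For a fixed vector $z$,
$$|z+Y_i|^2\le|z|^2+2z\cdot Y_i+b^2.$$
The right side lies between $(|z|-b)^2$ and $(|z|+b)^2$, and its mean is their midpoint. For $\lambda>0$, the function $w\mapsto\cosh(\lambda\sqrt w)$ is increasing and convex on $[0,\infty)$, since its power series has nonnegative coefficients. Bounding it by its chord gives
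$$E\cosh(\lambda|z+Y_i|)\le\frac{\cosh(\lambda(|z|-b))+\cosh(\lambda(|z|+b))}2=\cosh(\lambda|z|)\cosh(\lambda b).$$
Apply this conditionally with $z=Y_1+\dots+Y_{i-1}$, for $i=n,\dots,1$. We obtain
$$E\cosh(\lambda|T|)\le(\cosh\lambda b)^n\le e^{n\lambda^2b^2/2}.$$
By Markov's inequality, $P\{|T|>n\sqrt v\}\le2\exp(n\lambda^2b^2/2-\lambda n\sqrt v)$. The choice $\lambda=\sqrt v/b^2$ gives (9). ∎

In [5] the coordinates of $T$ are treated one at a time, and $E|X_1|^s<\infty$ is assumed for some $s>8(r+1)/(3(2r+1))$. Here the vectors $Y_i$ are bounded, so no moment of $X_1$ enters.

## IV. Uniform Convergence

Let $u\in L_2$ and $\|u\|_1<\infty$. Applied to differences of partial sums, (4) shows that the Hermite series of $u$ converges uniformly. Its sum is the continuous version of $u$, and (4) holds for this version by passage to the limit.

Under the assumptions of Theorem 2, this applies to $u=\hat f_p-f^{(p)}$. Indeed, for $s=0,1$ we have $s\le r-p$, and splitting the series at $N$ gives
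$$\|u\|_s^2\le(N+1)^s\big(V+N^{p-r}\|f^{(p)}\|_{r-p}^2\big).$$
Thus, by (4) and (8),
$$\sup_{x\in\mathbb R}|\hat f_p(x)-f^{(p)}(x)|^2\le CN^{1/2}\big(V+N^{p-r}\|t_r\|_0^2\big).\tag{10}$$

**Theorem 5.** *Let the assumptions of Theorem 2, including (7), hold, and take the continuous version of $f^{(p)}$. With $\beta=(2(r-p)-1)/(2r+1)$,*
$$E\sup_{x\in\mathbb R}|\hat f_p(x)-f^{(p)}(x)|^2=O(n^{-\beta})$$
*and*
$$\sup_{x\in\mathbb R}|\hat f_p(x)-f^{(p)}(x)|=O\big(n^{-\beta/2}\sqrt{\log n}\big)\quad\text{a.c.}$$

*Proof.* We have $N^{1/2}n^{-\alpha}\asymp n^{-\beta}$. The first assertion follows from (10) and (6). The second follows from (10) and (9) with $v=16M\log n/n$. ∎

Theorem 5 of [5] is stated for finite intervals and has $\log n$ in place of $\sqrt{\log n}$. Its additional assumptions on moments, boundedness and variation are not used here.

## V. Multidimensional Extension

Let $f$ be a density on $\mathbb R^d$ with $\partial^pf\in L_2$, where $p=(p_1,\dots,p_d)$ and $|p|=\sum_jp_j$. Form the estimate from the products $h_{k_1}(x_1)\cdots h_{k_d}(x_d)$ with $0\le k_j\le N$. The sum in (5) is then a product of $d$ one-dimensional sums, so (5) holds with $M=C_{p_1}\cdots C_{p_d}N^{|p|+d/2}$. The proofs of (2), (6) and (9) are unchanged. Theorems 1 and 3 therefore hold in $\mathbb R^d$ with $N^{|p|+d/2}$ in place of $N^{p+1/2}$.

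## References

[1] Comte, F., Duval, C., and Sacko, O. (2020). Optimal adaptive estimation on $\mathbb R$ or $\mathbb R^+$ of the derivatives of a density. *Math. Methods Statist.* **29** 1–31.

[2] Comte, F., and Lacour, C. (2021). Non compact estimation of the conditional density from direct or noisy data. Preprint, hal-03276251.

[3] Comte, F., and Marie, N. (2021). On a projection estimator of the regression function derivative. arXiv:2106.13293.

[4] Eden, A., and Foias, C. (1991). A simple proof of the generalized Lieb–Thirring inequalities in one-space dimension. *J. Math. Anal. Appl.* **162** 250–254.

[5] Greblicki, W., and Pawlak, M. (1984). Hermite series estimates of a probability density and its derivatives. *J. Multivariate Anal.* **15** 174–182.

[6] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

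[7] Mhaskar, H. N. (2016). Local approximation using Hermite functions. arXiv:1608.01959.

[8] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22** 1679–1706.

[9] Szegö, G. (1939). *Orthogonal Polynomials.* Amer. Math. Soc. Colloq. Publ. **23**.

[10] Walter, G. G. (1977). Properties of Hermite series estimation of probability density. *Ann. Statist.* **5** 1258–1264.
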